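# Infinitely Many Nonexpansive Mappings Are Asymptotically No Harder Than Two: The Sharp Residual Rate for Common Fixed Points in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the evaluations of individual mappings needed to approximate a common fixed point of nonexpansive mappings on a real Hilbert space. Suppose that $m$ mappings have a common fixed point within distance $R$ of the starting point. For every $\delta>0$, we give a deterministic method that makes all $m$ residuals at most $\varepsilon$ in $(1+\delta)R^2/\varepsilon^2+O_{m,\delta}(1)$ evaluations. The size of the family therefore enters only through an additive constant, although that constant is very large. For $m\ge2$ in infinite dimension, the leading constant $1$ cannot be lowered, even by randomization. For a countable family with a common fixed point, we obtain a strongly convergent method with one evaluation per step. Its worst-case residual after $n$ steps is at most $(1+o(1))R/\sqrt n$ for each fixed member of the family. The results apply to the common element problem studied by Wangkeeree and Kamraksa (2009).

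## 1. Introduction

Let $H$ be a real Hilbert space, and write $P_C$ for the metric projection onto a nonempty closed convex set $C$. A mapping $T$ is *nonexpansive* if $\|Tx-Ty\|\le\|x-y\|$ for all $x,y$ in its domain. Its fixed point set is $F(T)$, and $\|z-Tz\|$ is its *residual* at $z$. A bounded self-adjoint operator $A$ is *strongly positive* with coefficient $\bar\gamma>0$ if $\langle Ax,x\rangle\ge\bar\gamma\|x\|^2$ for all $x$. An *$\alpha$-contraction* is an $\alpha$-Lipschitz mapping with $0\le\alpha<1$.

For one nonexpansive mapping, Halpern [1] introduced the iteration
$$x_{n+1}=\alpha_nx_0+(1-\alpha_n)Tx_n.\tag{1.1}$$
Marino and Xu [2] studied the more general scheme
$$x_{n+1}=\alpha_n\gamma f(x_n)+(I-\alpha_nA)Tx_n,\tag{1.2}$$
where $f$ is an $\alpha$-contraction, $\gamma>0$ and $\gamma\alpha<\bar\gamma$. If $F=F(T)\ne\emptyset$ and the $\alpha_n$ are suitably chosen, it converges strongly to the unique solution of
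$$x^*\in F,\qquad\langle\gamma f(x^*)-Ax^*,u-x^*\rangle\le0\quad\forall u\in F.\tag{1.3}$$

Wangkeeree and Kamraksa [3] solved (1.3) when $F$ consists of the common fixed points of infinitely many nonexpansive mappings $T_i$ that also solve a variational inequality. Their scheme combines the $T_i$ through the $W$-mappings of Shimoji and Takahashi [4]. One application of $W_n$ takes $n$ evaluations, and $T_i$ enters with a weight that is exponentially small in $i$. They give no rate. This raises a basic question: *how much must it cost to pass from one mapping to infinitely many?*

Let $R=\operatorname{dist}(x_0,F)$. For one mapping, Lieder [5] proved that (1.1) can reach residual $2R/(n+1)$ with $n$ evaluations. Park and Ryu [6] proved that no deterministic method does better in high dimension.

For $m$ mappings, a classical rule evaluates all of them at $x$ and moves halfway to the most distant image; see [7] for controls of this kind. As long as some residual exceeds $\varepsilon$, each such step lowers the squared distance to every common fixed point by at least $\varepsilon^2/4$. This gives the bound
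$$4mR^2/\varepsilon^2+m\tag{1.4}$$
on the number of evaluations. For convergence theorems on more general controls, including countable families, see [8]. The faster rates known for finite sums [9, 10] concern the residual of an *average* of mappings, in which the individual residuals may cancel.

One might expect a factor growing with $m$ to be unavoidable, since the evaluations must be shared among the mappings. We prove that the leading term has no such factor.

In our model, an *evaluation* is the computation of one value $T_ix$. The index and the point may depend on all earlier answers, and all other computation is exact and free. For infinite-dimensional $H$, let $E_m(n)$ be the infimum, over methods using $n$ evaluations in total, of the worst-case value of $\max_{i\le m}\|z-T_iz\|$ at the output $z$, given $R\le1$. Theorems 3.1 and 3.3 show that
$$\lim_{n\to\infty}\sqrt n\,E_m(n)=1\qquad\text{for every }m\ge2.\tag{1.5}$$
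This holds both for deterministic methods and for randomized methods with expected residual. Theorem 3.2 attains the same constant for each member of an infinite family, by one strongly convergent method that does not need to know $R$. Thus the second mapping changes the optimal order from $1/n$ to $1/\sqrt n$, and further mappings do not even change the leading constant. We know of no earlier bound for all individual residuals whose leading term is independent of $m$.

The proofs borrow several ideas. Our convex combinations follow the pattern of the dual Halpern iteration of Yoon, Kim, Suh and Ryu [11]. Evaluations are allocated by exponential weights [12]. Averaged values are used as approximate values of a monotone operator, as in [13]. Projection onto accumulated half-spaces goes back to Haugazeau [14]. The lower bound is a simple variant of the shift example in [6], with directions hidden as in [15]. The main new ingredient is the recursion over time scales in Theorem 3.1.

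## 2. Preliminaries

For $x,y\in H$ and $\lambda\in[0,1]$,
$$\|\lambda x+(1-\lambda)y\|^2=\lambda\|x\|^2+(1-\lambda)\|y\|^2-\lambda(1-\lambda)\|x-y\|^2.\tag{2.1}$$
The projection $P_C$ is nonexpansive, and
$$\|u-x\|^2\ge\|P_Cx-x\|^2+\|u-P_Cx\|^2\qquad(u\in C).\tag{2.2}$$
A mapping $G$ is *firmly nonexpansive* if $\langle Gx-Gy,x-y\rangle\ge\|Gx-Gy\|^2$ for all $x,y$. If $T:H\to H$ is nonexpansive, then $(I-T)/2$ is firmly nonexpansive and $F(T)$ is closed and convex [16].

**Lemma 2.1** (see [16]). *If $T:H\to H$ is nonexpansive, $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$, then $Tx=x$.*

**Lemma 2.2** (see [17]). *Let $a_n\ge0$ and $a_{n+1}\le(1-\lambda_n)a_n+\lambda_nb_n$, where $\lambda_n\in(0,1)$, $\sum\lambda_n=\infty$ and $\limsup b_n\le0$. Then $a_n\to0$.*

**Lemma 2.3** (see [2]). *If $A$ is strongly positive with coefficient $\bar\gamma$ and $0<\lambda\le\|A\|^{-1}$, then $\|I-\lambda A\|\le1-\lambda\bar\gamma$.*

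The next lemma treats a prescribed allocation of evaluations. Its essential feature is that the coefficient in (2.4) does not depend on the number $K$ of mappings.

**Lemma 2.4.** *Let $0<\delta\le1/100$, $\theta=\delta/4$ and $0<\omega\le1$. Let $G_1,\dots,G_K:H\to H$ be firmly nonexpansive, let $x\in H$, and let $J\ge16K^2/(\delta\omega)$ be an integer. With $J$ evaluations of each $G_t$, one can compute $\xi\in H$ and continuous affine functions $c_1,\dots,c_K$ such that, for all $u\in H$,*
$$\langle G_t\zeta,\xi-u\rangle\le c_t(u)+\omega\|G_t\zeta\|^2\quad\text{if }\zeta=u+s(\xi-u),\ 0\le s\le\theta,\tag{2.3}$$
$$4(1-4\delta)J\sum_{t=1}^Kc_t(u)+\frac\delta8\|\xi-u\|^2\le\|x-u\|^2.\tag{2.4}$$

*Proof.* Put $h=2(1-\delta)$, $\chi=\delta/(8K^2)$ and $\beta=\delta/J$. Then $\beta\le\chi$ and $2/(\chi J)\le\omega$. Start from $\xi_{0,0}=x$ and $y_{0,t}=0$. For $r=0,\dots,J-1$, compute
$$\begin{gathered}
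v_{r,t}=G_t\xi_{r,t-1},\qquad \xi_{r,t}=\xi_{r,t-1}-h(v_{r,t}-y_{r,t})\qquad(t=1,\dots,K),\\
\bar\xi_r=\frac1K\sum_{t=1}^K\xi_{r,t},\qquad w_{r,t}=\xi_{r,t}-\bar\xi_r,\\
y_{r+1,t}=y_{r,t}-\chi w_{r,t},\qquad \xi_{r+1,0}=\beta x+(1-\beta)\xi_{r,K}.
\end{gathered}$$
Note that $\sum_ty_{r,t}=0$ for each $r$. Define $\xi=J^{-1}\sum_r\bar\xi_r$, $g_t=J^{-1}\sum_rv_{r,t}$, and
$$\mathcal E_t(b)=\frac1J\sum_r\bigl(\langle v_{r,t}-b,\xi_{r,t-1}-\xi\rangle-\|v_{r,t}-b\|^2\bigr).$$
Let $e_t$ be the maximum of the strongly concave quadratic function $\mathcal E_t(b)-\|b\|^2/(2\chi J)$, attained at $b_t$. Set
$$c_t(u)=\langle g_t,\xi-u\rangle+\frac{e_t}{1-\theta}.$$
Fix $u$ and let $\zeta=u+\theta(\xi-u)$, so that $(1-\theta)c_t(u)=\langle g_t,\xi-\zeta\rangle+e_t$.

We first prove (2.3). Put $b=G_t\zeta$. Averaging the firm nonexpansiveness inequalities between $\zeta$ and the points $\xi_{r,t-1}$ gives $\mathcal E_t(b)+\langle g_t-b,\xi-\zeta\rangle\ge0$. Hence
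$$\langle b,\xi-u\rangle\le c_t(u)+\frac\omega2\|b\|^2.$$
For $0\le s<\theta$ and $b'=G_t(u+s(\xi-u))$, firm nonexpansiveness gives $\langle b-b',\xi-u\rangle\ge\|b-b'\|^2$. Since $\|b\|^2\le2\|b'\|^2+2\|b-b'\|^2$, we obtain (2.3).

Next we prove (2.4). With $v=v_{r,t}$ and $y=y_{r,t}$, expanding the squares shows that
$$\begin{aligned}
&\langle v-b_t,\xi_{r,t-1}-\xi\rangle-\|v-b_t\|^2+\langle v-y,\xi-\zeta\rangle\\
&\quad=\frac{\|\xi_{r,t-1}-\zeta\|^2-\|\xi_{r,t}-\zeta\|^2}{2h}+\langle y-b_t,\xi_{r,t}-\xi\rangle-(1-\delta)\|y-b_t\|^2-\delta\|v-b_t\|^2.
\end{aligned}\tag{2.5}$$
Sum over $r$ and $t$. The left side becomes $J\sum_t(\mathcal E_t(b_t)+\langle g_t,\xi-\zeta\rangle)$. To bound the right side, let $W=\sum_{r,t}\|w_{r,t}\|^2$. By (2.1) and convexity,
$$\begin{aligned}
\sum_r\bigl(\|\xi_{r,0}-\zeta\|^2-\|\xi_{r,K}-\zeta\|^2\bigr)
&\le(1+\delta)\|x-\zeta\|^2-\beta\sum_r\|\xi_{r,K}-\zeta\|^2\\
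&\le(1+\delta)\|x-\zeta\|^2-\frac\delta2\|\xi-\zeta\|^2+\beta W.
\end{aligned}$$
Because $\sum_ty_{r,t}=0$ and $\sum_r(\bar\xi_r-\xi)=0$,
$$\sum_{r,t}\langle y_{r,t}-b_t,\xi_{r,t}-\xi\rangle=\sum_{r,t}\langle y_{r,t}-b_t,w_{r,t}\rangle\le\frac1{2\chi}\sum_t\|b_t\|^2+\frac\chi2W.$$
The last step telescopes the quantities $\|y_{r,t}-b_t\|^2$. Finally, $\|w_{r,t}\|\le h\sum_l\|v_{r,l}-y_{r,l}\|$, and therefore
$$\Bigl(\frac\beta{2h}+\frac\chi2\Bigr)W\le\chi W\le\delta\sum_{r,t}\bigl(\|v_{r,t}-b_t\|^2+\|y_{r,t}-b_t\|^2\bigr).$$
The last two terms of (2.5) absorb this quantity. It follows that
$$2hJ(1-\theta)\sum_tc_t(u)\le(1+\delta)\|x-\zeta\|^2-\frac\delta2\|\xi-\zeta\|^2\le(1+\delta)^2\|x-u\|^2-\frac\delta4\|\xi-u\|^2.$$
Here we used $\|x-\zeta\|^2\le(1+\delta)\|x-u\|^2+(1+1/\delta)\theta^2\|\xi-u\|^2$. To obtain (2.4), multiply by $(1-4\delta)/((1-\delta)(1-\theta))$, which lies between $1/2$ and $(1+\delta)^{-2}$. □

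## 3. Main Results

We begin with finite families.

**Theorem 3.1.** *For every $m\ge2$ and $\delta\in(0,1)$ there are constants $N_0$ and $D$, depending only on $m$ and $\delta$, with the following properties. Let $T_1,\dots,T_m:H\to H$ be nonexpansive, with $F=\bigcap_iF(T_i)\neq\emptyset$, and let $\varepsilon>0$.*

(a) *Given $x\in H$, a deterministic procedure makes $N$ evaluations, where $1\le N\le N_0$, and returns one of the following:*

- *a point $z$ with $\max_i\|z-T_iz\|\le\varepsilon$ and $\|z-x\|\le D\varepsilon$;*
- *a closed convex set $C\supset F$ with $\operatorname{dist}(x,C)^2\ge(1-\delta)N\varepsilon^2$.*

(b) *Given $x_0\in H$, a deterministic method finds $z$ with $\max_i\|z-T_iz\|\le\varepsilon$ in at most*
$$\frac{\operatorname{dist}(x_0,F)^2}{(1-\delta)\varepsilon^2}+N_0$$
*evaluations.*

The idea is as follows. We build $z$ as a convex combination of many points, each supplied by Lemma 2.4. Each point adds a small affine term to an upper bound for each squared residual. Lemma 2.4 converts a weighted mean of these terms into progress toward $F$, but the weights must be chosen in advance. We therefore compute each point on a much shorter time scale than its predecessor. On that scale the earlier terms are almost constant, so the weights can follow the largest accumulated bounds.

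*Proof.* It suffices to prove (a) for $\delta\le1/100$, with $1-16\delta$ in place of $1-\delta$. By rescaling we may take $\varepsilon=2$. Put $B_i=(I-T_i)/2$, so that we seek $z$ with $\|B_iz\|\le1$ for all $i$.

**Step 1. Constants.** For $s\in\mathbb R^m$, define
$$\Phi(s)=\frac\delta{\ln m}\ln\sum_im^{s_i/\delta}+\frac\delta m\sum_is_i.$$
Then $\Phi(0)=\delta$, and $\Phi(s)\ge\max_is_i$ when $s\ge0$. Also $\partial_i\Phi\ge\delta/m$ and $\sum_i\partial_i\Phi=1+\delta$. Each $\partial_i\Phi$ is $(2\ln m)/\delta$-Lipschitz for the maximum norm. Put
$$\theta=\frac\delta4,\quad Q=\frac4\delta,\quad d=\sqrt{(m+1)Q},\quad\eta=\frac\delta{4d^2},\quad M=\frac2{\theta\eta},\quad k=\Bigl\lceil\frac{3mM}\delta\Bigr\rceil.$$
Choose $\nu\in(0,\theta\eta]$ such that $(1-\eta)/\nu$ is an integer and
$$\nu M_1\le\frac\delta{2k\ln m},\qquad\text{where }M_1=\frac{18mM}{\delta\sqrt\nu}.\tag{3.1}$$
The *levels* are the numbers $\tau=\eta,\eta+\nu,\dots,1$. Define
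$$q_\tau(s)=\kappa\,\frac{1-4\delta-4\delta\tau-\Phi(s)}{\tau+\delta},\qquad\kappa=\frac{4(1-4\delta)}{1+2\delta}.$$
Observe that $q_\tau(s)\le Q$ for $s\ge0$, and that $q_1(0)\ge4(1-16\delta)$.

**Step 2. The inductive claim.** A *frame* of level $\tau$ consists of a vector $a\in H$, an equivalent Hilbert norm $|\cdot|\ge\|\cdot\|$, and continuous affine functions $S=(S_1,\dots,S_m)$ such that
$$\langle B_iz,z-\zeta\rangle\le S_i(\zeta)+\delta(1-\tau)\|B_iz\|^2\qquad(\zeta\in H,\ z=a+\tau\zeta).\tag{3.2}$$
For $u\in F$ we have $\langle B_iz,z-u\rangle\ge\|B_iz\|^2$. Thus every frame satisfies
$$\langle B_iz,\zeta-u\rangle\ge(1-\delta)\|B_iz\|^2-S_i(\zeta)\qquad(u\in F,\ z=a+\tau\zeta).\tag{3.3}$$
Taking $\zeta=u$ shows that $S\ge0$ on $F$.

*Claim.* For each level $\tau$ there are positive constants $\sigma_\tau,N_\tau,D_\tau$, depending only on $m,\delta,\tau$, for which the following holds. Suppose we are given a frame of level $\tau$ whose functions $S_i$ are $\sigma_\tau$-Lipschitz for $|\cdot|$, and a point $x$ with $S(x)\ge0$. Then, with $N$ evaluations, where $1\le N\le N_\tau$, we can find either

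1. a point $z$ with $\max_i\|B_iz\|\le1$ and $\|z-a-\tau x\|\le D_\tau$, or
2. a closed convex set $C\supset F$ with $|u-x|^2\ge Nq_\tau(S(x))$ for all $u\in C$.

The data $a=0$, $|\cdot|=\|\cdot\|$, $S=0$ form a frame of level $1$, so the claim implies (a).

We prove the claim by induction, starting at $\tau=\eta$. If $q_\tau(S(x))\le0$, make one arbitrary evaluation and return $C=H$. From now on we assume $q_\tau(S(x))>0$, which implies
$$0\le S_i(x)\le1-4\delta\qquad(i=1,\dots,m).\tag{3.4}$$
We write $|g|_*=\sup_{|w|\le1}\langle g,w\rangle$, so that $|g|_*\le\|g\|$.

**Step 3. The level $\tau=\eta$.** Take $\sigma_\eta=\delta/d$, $N_\eta=m+1$ and $D_\eta=1$. Evaluate every $B_i$ at $z=a+\eta x$. If all the values have norm at most $1$, return $z$.

Otherwise some $g=B_iz$ has $\|g\|>1$. Choose $e$ with $|e|=1$ and $\langle g,e\rangle=|g|_*$. Put $\zeta=x-de$ and evaluate $g'=B_i(a+\eta\zeta)$. Then $\|g'-g\|\le\eta d\le\delta/4$ and $S_i(\zeta)\le1-3\delta$. By (3.3), $F$ lies in the half-space
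$$C=\{u:\langle g',\zeta-u\rangle\ge\delta\}.$$
For $u\in C$,
$$\langle g',x-u\rangle\ge\delta+d\langle g',e\rangle\ge\delta+d(|g'|_*-2\eta d)\ge d|g'|_*.$$
Since $g'\ne0$, we get $|u-x|^2\ge d^2=(m+1)Q$, as required.

**Step 4. Constructing the next frame.** Let $\tau>\eta$. Suppose the claim holds at level $\tau'=\tau-\nu$ with constants $\sigma',N',D'$. Choose a multiple $n$ of $k$ so large that, with $\rho=\delta n/(mM_1^2)$,
$$\frac nk\ge\frac{64k^2}{\delta^2\eta^2},\qquad\frac1{\sqrt\rho}\le\frac{\sigma'}2,\qquad6Q\sqrt{\frac{3N'Q}\rho}\le\delta,\qquad2N'Q\le\delta n.\tag{3.5}$$
Put
$$r=2\sqrt{n/\nu},\qquad\sigma=\sigma_\tau=\min\Bigl\{\frac{\sigma'}2,\ \frac{\delta\nu}{2(r+8MQ\sqrt n)}\Bigr\}.\tag{3.6}$$
Let $s=S(x)$, and choose integers $k_i$ such that $p_i=k_i/k$ satisfies
$$1/k\le p_i-\partial_i\Phi(s)\le2/k.\tag{3.7}$$
Then $p_i\ge\delta/m$ and $\sum_ip_i\le1+2\delta$.

Let $[\cdot,\cdot]$ be the inner product of $|\cdot|$. Define $G_i$ by
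$$[G_i\zeta,w]=\tau^{-1}\langle B_i(a+\tau\zeta),w\rangle\qquad(w\in H).$$
Since $|\cdot|_*\le\|\cdot\|$, each $G_i$ is firmly nonexpansive in $(H,[\cdot,\cdot])$, and $|G_i\zeta|\le\|B_i(a+\tau\zeta)\|/\tau$.

Apply Lemma 2.4 in that space, at $x$, to a list containing $k_i$ copies of each $G_i$. Take $J=n/k$ and $\omega=\delta\eta^2$. This is allowed by (3.5), and it costs at most $(1+2\delta)n$ evaluations. Let $c_i$ now denote the mean of the affine functions belonging to the copies of $G_i$. Put
$$\lambda=4(1-4\delta)n,\qquad L=\lambda\sum_ip_ic_i.$$
For all $u\in H$, and for $z=a+\tau(u+t(\xi-u))$ with $0\le t\le\theta$, the lemma gives
$$\langle B_iz,\xi-u\rangle\le\tau\bigl(c_i(u)+\delta\|B_iz\|^2\bigr),\tag{3.8}$$
$$L(u)+\frac\delta8|\xi-u|^2\le|x-u|^2.\tag{3.9}$$

Define
$$\begin{gathered}
a'=a+\nu\xi,\qquad S_i'(u)=S_i\Bigl(u+\frac\nu\tau(\xi-u)\Bigr)+\nu c_i(u),\\
|w|_1^2=|w|^2+\rho\sum_i\bigl(c_i(w)-c_i(0)\bigr)^2.
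\end{gathered}$$
These data form a frame of level $\tau'$. Indeed, for $\zeta=u+(\nu/\tau)(\xi-u)$ we have $z:=a'+\tau'u=a+\tau\zeta$. Since $\nu/\tau\le\theta$, (3.2) and (3.8) yield
$$\langle B_iz,z-u\rangle=\langle B_iz,z-\zeta\rangle+\frac\nu\tau\langle B_iz,\xi-u\rangle\le S_i'(u)+\delta(1-\tau')\|B_iz\|^2.$$
Each $c_i$ is $\rho^{-1/2}$-Lipschitz for $|\cdot|_1$. By (3.5) and (3.6), each $S_i'$ is therefore $\sigma'$-Lipschitz for $|\cdot|_1$.

Let $C_0$ be the closed convex set of all $u$ satisfying
$$S_i'(u)\ge0,\qquad\theta\tau c_i(u)+S_i(u+\theta(\xi-u))\ge0\qquad(i=1,\dots,m).$$
Then $F\subset C_0$. The first inequality holds on $F$ by Step 2. The second follows from (3.3) and (3.8), with $\zeta=u+\theta(\xi-u)$. By (3.4),
$$c_i(u)\ge-\frac M2\bigl(1+\sigma\max\{|u-x|,|\xi-x|\}\bigr)\qquad(u\in C_0).\tag{3.10}$$

**Step 5. Either $C_0$ suffices, or the increments are small.** Write $L(u)=-\Delta+2[v,u-x]$. Taking $u=x+v$ in (3.9) gives $|v|^2+\frac\delta8|\xi-x-v|^2\le\Delta$. Hence
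$$|v|\le\sqrt\Delta,\qquad|\xi-x|\le Q\sqrt\Delta.\tag{3.11}$$

Suppose first that $\Delta>64M^2n$. If $u\in C_0$ and $|u-x|\le\sqrt\Delta/4$, then $L(u)\le-\Delta/2$. On the other hand, $\lambda\sum_ip_i\le4n$ and $\sigma Q\sqrt n\le1$, so (3.10) gives
$$L(u)\ge-2M\bigl(n+\sqrt{n\Delta}\bigr)\ge-4M\sqrt{n\Delta}>-\Delta/2.$$
This is a contradiction. Thus $|u-x|^2\ge\Delta/16\ge2nQ$ on $C_0$. We have made at most $2n$ evaluations, so we may return $C=C_0$.

From now on suppose that $\Delta\le64M^2n$, and put
$$U_0=\{u\in C_0:|u-x|\le r\}.$$
Let $u\in U_0$. From (3.6), (3.10) and (3.11),
$$c_i(u)\ge-M,\qquad|S_i'(u)-s_i-\nu c_i(u)|\le\delta\nu/2.\tag{3.12}$$
Moreover, $L(u)\le2|v|r\le32Mn/\sqrt\nu$ and $\lambda\ge2n$. It follows that $p_ic_i(u)\le16M/\sqrt\nu+2M$, and so
$$|c_i(u)|\le M_1.\tag{3.13}$$
By (3.1) and (3.7), we have $0\le p_i-\partial_i\Phi\le3/k$ on the segment from $s$ to $s+\nu c(u)$. The mean value theorem and (3.12) now give
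$$\Phi(S'(u))\le\Phi(s)+\nu\sum_ip_ic_i(u)+\frac{3mM\nu}k+\delta\nu\le\Phi(s)+\nu\sum_ip_ic_i(u)+2\delta\nu.$$

Put $V=1-4\delta-4\delta\tau-\Phi(s)$, so that $0<V\le1-4\delta$. We have proved that
$$q_{\tau'}(S'(u))\ge q(u):=\frac{\kappa}{\tau'+\delta}\Bigl(V+2\delta\nu-\nu\sum_ip_ic_i(u)\Bigr)\qquad(u\in U_0).\tag{3.14}$$
The affine function $q$ satisfies $|q|\le3Q$ on $U_0$, and it is $2Q\nu/\sqrt\rho$-Lipschitz for $|\cdot|_1$. With $t_*=(1+2\delta)n(\tau'+\delta)/\nu$, the variable parts of $L$ and $t_*q$ cancel:
$$L(u)+t_*q(u)=\frac{\lambda V}\nu+2\delta\lambda\qquad(u\in H).\tag{3.15}$$

**Step 6. Repeated use of the induction hypothesis.** Define
$$\psi_t(u)=|u-x|^2-L(u)+\rho\sum_ic_i(u)^2-tq(u).$$
Its quadratic part is $|u|_1^2$, and $\psi_0\ge0$ by (3.9).

Start with $t=0$. While $t<t_*$ and $U_t\neq\emptyset$, let $x_t$ minimize $\psi_t$ on $U_t$. Since $S'(x_t)\ge0$, we may apply the claim at level $\tau'$ to the new frame and the point $x_t$.

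If that call returns a point $z$, return it. It satisfies
$$\|z-a-\tau x\|\le D'+\nu|\xi-x|+\tau'|x_t-x|\le D_\tau:=D'+8MQ\sqrt n+r.$$
Otherwise the call returns a set $C'$ after $j$ evaluations, where $1\le j\le N'$. Put $U_{t+j}=U_t\cap C'$ and replace $t$ by $t+j$. The total cost of these calls is at most $t_*+N'\le3n/\nu$, so we may take $N_\tau=\lceil5n/\nu\rceil$.

We show that a call returning a set lowers $\inf_{U_t}\psi_t$ by at most $j\delta\nu/3$. For $u\in U_{t+j}$, minimality of $x_t$ on the convex set $U_t$ gives
$$\psi_{t+j}(u)\ge\psi_t(x_t)+|u-x_t|_1^2-jq(u).$$
If $|u-x_t|_1^2\ge3N'Q$, the last two terms have a nonnegative sum. Otherwise we use $|u-x_t|_1^2\ge jq(x_t)$, which follows from the induction hypothesis and (3.14). By (3.5), their sum is then at least
$$j\bigl(q(x_t)-q(u)\bigr)\ge-2jQ\nu\sqrt{3N'Q/\rho}\ge-j\delta\nu/3.$$
Consequently, if no point is returned, then $\psi_t\ge-\delta n$ on $U_t$ when the loop ends.

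In that case return the intersection $C$ of $C_0$ with all the sets $C'$. It contains $F$. The total number of evaluations satisfies
$$N\le(1+2\delta)n+t_*+N'=(1+2\delta)n(\tau+\delta)/\nu+N',$$
and hence
$$Nq_\tau(s)\le\frac{\lambda V}\nu+N'Q.\tag{3.16}$$

Let $u\in C$. If $|u-x|>r$, then
$$|u-x|^2>\frac{4n}\nu\ge\frac{\lambda V}\nu+2\delta\lambda\ge\frac{\lambda V}\nu+N'Q.$$
If $|u-x|\le r$, then $u\in U_t$, so the loop ended with $t_*\le t\le t_*+N'$. By (3.13), $\rho\sum_ic_i(u)^2\le\delta n$. Using (3.15) and (3.5), we obtain
$$|u-x|^2\ge L(u)+tq(u)-2\delta n\ge\frac{\lambda V}\nu+2\delta\lambda-3N'Q-2\delta n\ge\frac{\lambda V}\nu+N'Q.$$
Together with (3.16), this proves the claim and hence (a).

**Step 7. Proof of (b).** Apply (a) repeatedly, each time at the projection of $x_0$ onto the intersection of the sets returned so far. By (2.2), a call that returns a set after $N$ evaluations increases the squared distance from $x_0$ to this intersection by at least $(1-\delta)N\varepsilon^2$. That squared distance never exceeds $\operatorname{dist}(x_0,F)^2$. The final call, which returns a point, costs at most $N_0$. □

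We now pass to an infinite family. The limit can be selected by the variational inequality (1.3).

**Theorem 3.2.** *There are an absolute constant $n_0$, absolute sequences $m_n\to\infty$ and $\delta_n\to0$, and a deterministic method with the following property. Let $T_1,T_2,\dots:H\to H$ be nonexpansive, with $F=\bigcap_iF(T_i)\ne\emptyset$. Let $A$ be strongly positive with coefficient $\bar\gamma$, let $f:H\to H$ be an $\alpha$-contraction, and let $\gamma>0$ satisfy $\mu:=\bar\gamma-\gamma\alpha>0$. Let $x^*$ solve (1.3), let $x_0\in H$, and put*
$$R=\max\Bigl\{\|x_0-x^*\|,\ \frac{\|\gamma f(x^*)-Ax^*\|}\mu\Bigr\}.\tag{3.17}$$
*After $n$ evaluations of members of the family, the method outputs a point $z_n$. The sequence $\{z_n\}$ converges strongly to $x^*$, and*
$$\max_{i\le m_n}\|z_n-T_iz_n\|\le(1+\delta_n)\frac R{\sqrt n}\qquad(n\ge n_0).\tag{3.18}$$
*The method does not use $R$. If $A=I$, $\gamma=1$, $f\equiv x_0$ and $\alpha=0$, then $x^*=P_Fx_0$ and $R=\operatorname{dist}(x_0,F)$.*

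*Proof.* For $j\ge2$, let $N_j,D_j$ be the constants of Theorem 3.1 for $m=j$ and $\delta=1/j$. We may take them nondecreasing in $j$. Put $\Omega_j(n)=j+N_j(1+j\ln n)$. Choose integers $0=t_1<t_2<\cdots$ so that
$$t_{j-2}+2\Omega_j(n)\le n/j,\qquad D_j\le\sqrt n/j\qquad(j\ge3,\ n\ge t_{j-1}).\tag{3.19}$$

Stage $j$ consists of the evaluations numbered $t_{j-1}+1,\dots,t_j$. It starts at a point $y_j$, where $y_2=x_0$. It maintains a closed convex set $C\supset F$, initially $H$, and the point $w=P_Cy_j$.

The stage first evaluates $T_1,\dots,T_j$ at $y_j$ and stores the *record*
$$(z,\varepsilon)=\Bigl(y_j,\ \max_{i\le j}\|y_j-T_iy_j\|\Bigr).$$
If $\varepsilon=0$, its remaining evaluations are ignored. Otherwise it repeatedly applies Theorem 3.1(a) to $T_1,\dots,T_j$ at $w$, with tolerance $(1-1/j)\varepsilon$. A returned set is intersected with $C$. A returned point, together with that tolerance, becomes the new record. A call that is unfinished at the end of the stage is discarded. With $w_j$ the final value of $w$, put
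$$y_{j+1}=\alpha_j\gamma f(w_j)+(I-\alpha_jA)w_j,\qquad\alpha_j=\frac1{j\|A\|}.$$

For $j\ge3$ and $t_{j-1}\le n<t_j$, compare the final record of stage $j-1$ with the current record of stage $j$, if there is one. Let $(z_n,\varepsilon_n)$ be the one with the smaller second entry. Then $\|z_n-T_iz_n\|\le\varepsilon_n$ for $i\le j-1$. For $n<t_2$, put $z_n=x_0$.

We first prove the rate. Write $\Delta_j=\|w-y_j\|^2$ during stage $j$, and keep its final value afterwards. By (2.2) and Lemma 2.3,
$$\|w-x^*\|^2\le\|y_j-x^*\|^2-\Delta_j,\qquad\|y_{j+1}-x^*\|\le(1-\alpha_j\mu)\|w_j-x^*\|+\alpha_j\mu R.$$
Hence $\|y_j-x^*\|\le R$ for all $j$. Since $\alpha_j\mu\le1/j$, we also have $\|y_{j+1}-x^*\|^2\le\|w_j-x^*\|^2+R^2/j$. Therefore
$$\Delta_j\le R^2,\qquad\Delta_{j-1}+\Delta_j\le\Bigl(1+\frac1{j-1}\Bigr)R^2.\tag{3.20}$$

The first record of each stage has $\varepsilon\le2R$. If a later record of stage $j$ has $\varepsilon>2R/n$, then fewer than $j\ln n$ calls of that stage have returned points. All but at most $\Omega_j(n)$ of its evaluations then belong to completed calls that returned sets. If the stage has made $l$ evaluations, (2.2) gives
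$$\Delta_j\ge(1-1/j)^3\varepsilon^2\max\{l-\Omega_j(n),0\}.\tag{3.21}$$
Before the first record exists, this holds trivially for every $\varepsilon$.

Let $t_{j-1}\le n<t_j$ with $j\ge3$, and put $\vartheta=1-1/(j-1)$. If $\varepsilon_n>2R/n$, add (3.21) for stages $j-1$ and $j$. By (3.19) and (3.20), we get $\vartheta^4n\varepsilon_n^2\le R^2/\vartheta$. Since $n\ge4$, in either case
$$\varepsilon_n\le\vartheta^{-3}R/\sqrt n.$$
This proves (3.18), with $n_0=t_2$, $m_n=j-1$ and $\delta_n=\vartheta^{-3}-1$.

Next we prove strong convergence. Let $(z^j,\varepsilon^j)$ be the final record of stage $j$. Using (3.19)–(3.21) with $n=t_j$ gives $\varepsilon^j\le4R/\sqrt{t_j}$. The point $z^j$ is within $D_j\varepsilon^j\le4R/j$ of a point $w$ of that stage. By (2.2),
$$\|z^j-w_j\|\le\sqrt{\Delta_j}+4R/j.$$
Thus $\{z^j\}$ is bounded, and its weak cluster points belong to $F$ by Lemma 2.1. For $v=\gamma f(x^*)-Ax^*$, (1.3) gives $\limsup_j\langle v,z^j-x^*\rangle\le0$. Since $y_{j+1}-w_j\to0$, there are numbers $b_j$ with
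$$\langle v,y_{j+1}-x^*\rangle\le b_j+\|v\|\sqrt{\Delta_j},\qquad\limsup_jb_j\le0.$$

Put $a_j=\|y_j-x^*\|^2$. Lemma 2.3 gives $\|y_{j+1}-x^*-\alpha_jv\|\le(1-\alpha_j\mu)\|w_j-x^*\|$. As $1-\alpha_j\mu\ge1/2$, it follows that
$$\begin{aligned}
a_{j+1}&\le(1-\alpha_j\mu)(a_j-\Delta_j)+2\alpha_j\langle v,y_{j+1}-x^*\rangle\\
&\le(1-\alpha_j\mu)a_j+2\alpha_j\bigl(b_j+\alpha_j\|v\|^2\bigr).
\end{aligned}$$
By Lemma 2.2, $a_j\to0$. Every point $w$ of stage $j$ satisfies $\|w-x^*\|^2\le a_j$. Finally, $z_n$ is within $D_j\varepsilon_n\le8R/j$ of such a point from stage $j-1$ or $j$. Hence $z_n\to x^*$. □

The leading constant in both theorems is optimal.

**Theorem 3.3.** *Let $H$ be infinite-dimensional, $m\ge2$ and $R>0$. Consider any deterministic or randomized method that makes at most $n$ evaluations and outputs $z$. Then*
$$\sup\ \mathbb E\max_{i\le m}\|z-T_iz\|\ge\frac R{\sqrt{n+1}},$$
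*where the supremum is over nonexpansive $T_1,\dots,T_m:H\to H$ having a common fixed point within distance $R$ of $x_0$. Consequently, (1.5) holds.*

*Proof.* We may assume that $x_0=0$, $R=1$, and exactly $n$ evaluations are made. Put $N=n+1$ and $\varepsilon=N^{-1/2}$. Take $0<\eta<\varepsilon/N$, and set $\varepsilon'=\varepsilon-N\eta$ and $\varphi(t)=\max\{t-\eta,0\}$.

Fix orthonormal vectors $e_0,b_1,\dots,b_L$ with $L>N$. Choose distinct $e_1,\dots,e_N$ uniformly at random from $b_1,\dots,b_L$. With $P$ the projection onto the closed unit ball, define
$$T_\pm x=\varepsilon e_1+\sum_{j<N}\varphi(\langle Px,e_j\rangle)e_{j+1}\pm\bigl(\varepsilon'-\varphi(\langle Px,e_N\rangle)\bigr)e_0.\tag{3.22}$$
These mappings are nonexpansive. Both fix $\sum_{j=1}^N(\varepsilon-(j-1)\eta)e_j$, which has norm at most $1$. Let $T_1=T_+$, $T_2=T_-$, and $T_i=I$ for $i>2$.

Fix a deterministic method. Simulate it by answering its $k$th query $x^k$ with the terms $\varphi(\langle Px^k,e_j\rangle)$, $j\ge k$, replaced by zero. Denote its output by $x^N$. Then $x^k$ depends only on $e_1,\dots,e_{k-1}$.

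At most $\eta^{-2}$ of the vectors $b_l$ satisfy $\langle Px^k,b_l\rangle>\eta$. Therefore, with probability at least $1-N^2/(\eta^2(L-N))$,
$$\langle Px^k,e_j\rangle\le\eta\qquad(1\le k\le j\le N).$$
On this event the simulation agrees with the true run, and $T_+z-T_-z=2\varepsilon'e_0$. One of the two residuals is then at least $\varepsilon'$.

For a randomized method, average over its random choices as well. Letting $L\to\infty$ and then $\eta\to0$ proves the lower bound.

Theorem 3.1(b) gives $E_m(n)\le((1-\delta)(n-N_0))^{-1/2}$ for $n>N_0$. Since $\delta$ is arbitrary, (1.5) follows. □

*Remark 3.4.* The limit (1.5) is taken with $m$ fixed, and we do not claim that it is uniform in $m$. The recursion has a number of levels polynomial in $m/\delta$, and the cost is multiplied at each level. Thus $N_0$ is very large, and $m_n$ in (3.18) grows very slowly. The theorems determine the asymptotic cost of the problem, but at moderate accuracy the elementary bound (1.4) is smaller.

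## 4. Applications

Let $C\subset H$ be nonempty, closed and convex. Projections onto $C$ are not counted as evaluations. We keep $A,f,\gamma$ and the sequences of Theorem 3.2. A contraction defined only on $C$ may be replaced by $fP_C$. In each theorem below, $x^*$ and $R$ are given by (1.3) and (3.17) for the stated set $F$.

A mapping $B:C\to H$ is *$\beta$-inverse-strongly monotone*, where $\beta>0$, if $\langle Bx-By,x-y\rangle\ge\beta\|Bx-By\|^2$ on $C$. Let $\mathrm{VI}(B,C)$ be the set of $u\in C$ with $\langle Bu,v-u\rangle\ge0$ for all $v\in C$. Our first application is the problem of [3].

**Theorem 4.1.** *Let $T_1,T_2,\dots:C\to C$ be nonexpansive, let $B$ be $\beta$-inverse-strongly monotone, and let $0<\lambda\le2\beta$. Suppose that $F=\bigcap_iF(T_i)\cap\mathrm{VI}(B,C)\ne\emptyset$. With $n$ evaluations in total of $B$ and the $T_i$, one can compute $u_n\in C$ such that $u_n\to x^*$ strongly and, for $n\ge n_0$,*
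$$\max\Bigl\{\|u_n-P_C(u_n-\lambda Bu_n)\|,\ \max_{i<m_n}\|u_n-T_iu_n\|\Bigr\}\le(1+\delta_n)\frac R{\sqrt n}.$$

*Proof.* The mapping $T_0=P_C(I-\lambda B)$ is nonexpansive on $C$, and $F(T_0)=\mathrm{VI}(B,C)$. Apply Theorem 3.2 to $T_0P_C,T_1P_C,\dots$, whose common fixed point set is $F$. Put $u_n=P_Cz_n$, so that $u_n\to x^*$. Since $T_iu_n\in C$, (2.2) gives $\|u_n-T_iu_n\|\le\|z_n-T_iP_Cz_n\|$ for every $i\ge0$. □

A mapping $S:C\to C$ is *$k$-strictly pseudocontractive*, where $0\le k<1$, if
$$\|Sx-Sy\|^2\le\|x-y\|^2+k\|(I-S)x-(I-S)y\|^2\qquad(x,y\in C).$$

**Theorem 4.2.** *For $i\ge1$, let $S_i:C\to C$ be $k_i$-strictly pseudocontractive with known $k_i$. Suppose that $F=\bigcap_iF(S_i)\ne\emptyset$. With $n$ evaluations in total, one can compute $u_n\in C$ such that $u_n\to x^*$ strongly and*
$$\max_{i\le m_n}(1-k_i)\|u_n-S_iu_n\|\le(1+\delta_n)\frac R{\sqrt n}\qquad(n\ge n_0).$$

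*Proof.* By (2.1), $T_i=k_iI+(1-k_i)S_i$ is a nonexpansive self-mapping of $C$, and $I-T_i=(1-k_i)(I-S_i)$. Apply Theorem 3.2 to the mappings $T_iP_C$, and project the outputs onto $C$ as in the preceding proof. □
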